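# Integral Input-to-State Stability for Hybrid Systems with Memory: Counterexamples and a Corrected Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li and Ren (arXiv:2604.21542, Theorem 12) state that eight descriptions of integral input-to-state stability (iISS) are equivalent for hybrid systems with memory. That theorem is false, so it cannot be proved at full strength. A scalar differential equation refutes it, and seven of the nine implications in its proof fail. We give a short proof of a corrected theorem, in which modified forms of six of the statements are equivalent. Besides the usual regularity conditions, it assumes a compact target set, a flow map bounded on bounded sets, and data that depend only on the memory window. The modified statements use the standard hybrid iISS estimate, state-dependent decay that also acts at jumps, global attractivity, and functionals that need not be smooth. Examples show that the other two statements cannot be added, compactness cannot be dropped, and smoothness cannot be restored.

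## 1 Introduction

A hybrid system evolves by flows and by jumps [2]. When these depend on past states, one obtains the hybrid systems with memory of Liu and Teel [3, 4]. Integral input-to-state stability (iISS) [5] asks that the state be bounded by a decaying term plus a function of the input energy. It is weaker than input-to-state stability (ISS), since a bounded input may produce an unbounded state.

For differential equations, iISS was characterized by Lyapunov functions, dissipativity and detectability in [6]. For hybrid systems without memory, ISS was treated in [7] and iISS in [8, 9]. Nonsmooth Lyapunov functions were used in [9] to reduce iISS to zero-input stability and a bounded-energy estimate. Related results cover delay equations [10] and infinite-dimensional systems with unique solutions [11]. With delays, global asymptotic stability is uniform if reachable sets are bounded [12], but not in general [13].

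Wang, Li and Ren [1] state an eight-way equivalence for hybrid systems with memory. Their list combines conditions of the kind used for ISS in [7] with conditions used for iISS in [8], and the two kinds are not equivalent. An exponentially decaying Lyapunov–Krasovskii functional (LKF) keeps the state bounded under bounded inputs, whereas iISS does not.

This paper therefore does not prove the theorem of [1] as stated. Its contributions are as follows. First, we disprove that theorem. Second, for compact target sets and under Assumptions 1 and 2 below, we prove the equivalence of corrected forms of six of its statements. The proof has two substantial steps, a compactness argument and an explicit formula for the functional. It invokes no converse Lyapunov theorem, smoothing procedure or invariance principle. Apart from textbook analysis, it uses only Sontag's lemma on $\mathcal{KL}$ functions. Third, we show that the loss of two statements, of noncompact target sets and of smoothness cannot be avoided in this setting.

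Section 2 gives the original and the corrected notions. Section 3 contains the main results, Section 4 the counterexamples, and Section 5 the conclusion.

## 2 Preliminaries

The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL},\mathcal{KLL}$ have their usual meaning, and $s_+:=\max\{s,0\}$. The set $\mathcal W\subset\mathbb R^n$ is nonempty and closed, and $|x|_{\mathcal W}$ is the distance to it. The input set $\mathcal U\subset\mathbb R^m$ contains $0$.

### 2.1 Hybrid Systems with Memory

The map $(t,j)\mapsto t+j$ is injective on a hybrid time domain, so we index hybrid arcs by $\tau=t+j$. The domain $S_x$ of an arc $x$ is then an interval with disjoint open unit intervals removed. Each such *gap* $(s,s+1)$ represents a jump from $x(s)$ to $x(s+1)$. Between gaps, $x$ is locally absolutely continuous.

Fix $\Delta\ge0$ and put $h:=\Delta+1$. The space $\mathcal M^\Delta$ consists of the arcs whose domain has maximum $0$ and minimum in $[-h,-\Delta]$. Write $\|\varphi\|:=\max_\sigma|\varphi(\sigma)|_{\mathcal W}$. Convergence in $\mathcal M^\Delta$ is graphical, as in [3]; precisely, we use Hausdorff convergence of the graphs in $(t,j,x)$-space. Thus $\varphi(0)$ and $\|\varphi\|$ are continuous in $\varphi$.

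For $0\le\tau\in S_x$, let
$$\ell(\tau):=\max\{\sigma\in S_x:\sigma\le\tau-\Delta\}\in(\tau-h,\tau-\Delta].$$
The *history* $x_\tau$, written $\mathcal A^\Delta_{[t,j]}x$ in [1], is the restriction of $x$ to $[\ell(\tau),\tau]$, shifted to end at $0$. The history at time $0$ of an arc $\varphi\in\mathcal M^\Delta$ is denoted by $\varphi^\circ$. Note that $(x_\tau)^\circ=x_\tau$.

Consider the system
$$
\begin{cases}\dot x\in\mathcal F(x_\tau,u),&(x_\tau,u)\in\mathcal C,\\ x^+\in\mathcal G(x_\tau,u),&(x_\tau,u)\in\mathcal D.\end{cases}\tag{1}
$$
Inputs are measurable and locally essentially bounded. A *solution* satisfies the first line for almost every $\tau\ge0$ in $S_x$, and the second at every jump time $\tau\ge0$. It is *complete* if $\sup S_x=\infty$, and it *converges* if $|x(\tau)|_{\mathcal W}\to0$. Restrictions, time shifts and concatenations of solutions are solutions. We allow solutions of length zero from every history.

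In [1], the stability notions refer to maximal solutions with bounded inputs and with $(x_0,u(0))\in\mathcal C\cup\mathcal D$. We keep that convention for the statements taken from [1]. The corrected statements refer to all solutions.

**Assumption 1** ([1]). The sets $\mathcal U,\mathcal C,\mathcal D$ are closed. The maps $\mathcal F$ and $\mathcal G$ are outer semicontinuous and locally bounded, with nonempty values on $\mathcal C$ and $\mathcal D$, respectively. The values of $\mathcal F$ are convex.

The *hypotheses of* [1] are Assumption 1, forward completeness, and convexity of the sets $\{\mathcal F(\varphi,u):u\in\mathcal U\cup\varepsilon\bar{\mathbb B}\}$. An intersection is presumably intended there, and our examples satisfy both readings. The corrected theorem replaces the last two hypotheses by the following one.

**Assumption 2.**

1. $\mathcal W$ is compact.
2. For each $R$, the map $\mathcal F$ is bounded on $\{(\varphi,u)\in\mathcal C:\|\varphi\|\le R,\ |u|\le R\}$.
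3. Replacing $\varphi$ by $\varphi^\circ$ changes neither membership in $\mathcal C,\mathcal D$ nor the values of $\mathcal F,\mathcal G$.

### 2.2 Stability Notions

We first recall the notions of [1]. Let $J_\rho(\tau):=\int_{S_x\cap[0,\tau]}\rho(|u|)\,d\sigma$.

**Definition 3** ([1]). The system is *iISS* if, for some $\beta\in\mathcal{KLL}$ and $\rho\in\mathcal K$,
$$|x(t,j)|_{\mathcal W}\le\max\{\beta(\|x_0\|,t,j),\,J_\rho(t+j)\}.\tag{2}$$
It is *locally iISS* if (2) holds when $\|x_0\|$ and $\|u\|_\infty$ are small. It is *globally pre-stable* if (2) holds with $\alpha(\|x_0\|)$, $\alpha\in\mathcal K$, in place of $\beta$. It has the *asymptotic gain property* if all solutions are bounded and, for some $\rho\in\mathcal K$, the complete ones satisfy $\limsup|x(\tau)|_{\mathcal W}\le J_\rho(\infty)$.

It is *0-input pre-stable* if for each $\varepsilon>0$ there is $\delta>0$ such that zero-input solutions with $\|x_0\|\le\delta$ satisfy $|x(\tau)|_{\mathcal W}\le\varepsilon$ for $\tau\ge0$. It is *0-input pre-asymptotically stable* if, in addition, zero-input solutions with small $\|x_0\|$ are bounded and converge when complete.

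**Definition 4** ([1]). Let $V$ be a smooth functional that does not increase at jumps and satisfies
$$\alpha_1(|\varphi(0)|_{\mathcal W})\le V(\varphi)\le\alpha_2(\|\varphi\|)\quad\text{on }\mathcal M^\Delta,\tag{3}$$
$$D^+V(\varphi)\le-\psi(\varphi)+\rho(|u|)\quad\text{on }\mathcal C,\tag{4}$$
with $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\rho\in\mathcal K$. It is a *storage functional* if $\psi\ge0$ is continuous. It is an *iISS-LKF* if $\psi(\varphi)=\alpha_3(|\varphi(0)|_{\mathcal W})$ with $\alpha_3\in\mathcal K_\infty$. It has *exponential decay* if $\psi=vV$ with $v\in(0,1]$. The system is *smoothly dissipative* if it has a storage functional whose derivative and jump increments are bounded above by a functional of $\varphi$.

Smoothness on $\mathcal M^\Delta$ is not defined in [1]. We use only that polynomials in $\varphi(0)$ are smooth and that (4) can be integrated along solutions, as in [1, Section 3.1]. Example 6 alone also uses that the derivative at a given history is affine in the velocity, as in the formula $\langle\nabla V,f\rangle$ of [1].

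Theorem 12 of [1] asserts the equivalence of the following statements.

- **I.** There is an iISS-LKF with exponential decay.
- **II.** There is an iISS-LKF.
- **III.** The system is iISS.
- **IV.** Global pre-stability and the asymptotic gain property hold.
- **V.** Local iISS and the asymptotic gain property hold.
- **VI.** 0-input pre-stability and the asymptotic gain property hold.
- **VII.** Smooth dissipativity holds, and complete zero-input solutions that remain in $\{\psi=0\}$ converge.
- **VIII.** Smooth dissipativity and 0-input pre-asymptotic stability hold.

We now give the corrected notions. Inside integrals, extend $x(\sigma)$, $x_\sigma$ and $u(\sigma)$ to each gap by their values at its left end. For $\rho\in\mathcal K$, define the *energy*
$$E(a,b):=\int_a^b\rho(|u(\sigma)|)\,d\sigma.\tag{5}$$
This is the integral over flows plus the sum over jumps, as in [8, 9].

**Definition 5.** For $\kappa,\alpha\in\mathcal K_\infty$, $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K$, the *iISS*, *global stability* and *asymptotic gain estimates* are
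$$\kappa(|x(\tau)|_{\mathcal W})\le\beta(\|x_0\|,\tau)+E(0,\tau),\tag{6}$$
$$\kappa(|x(\tau)|_{\mathcal W})\le\alpha(\|x_0\|)+E(0,\tau),\tag{7}$$
$$\limsup_{\tau\to\infty}\kappa(|x(\tau)|_{\mathcal W})\le E(0,\infty).\tag{8}$$
An estimate *holds* if, for some choice of these functions, all solutions satisfy it. In (8), only complete solutions are considered.

**Definition 6.** A functional $V$ satisfying (3), not necessarily continuous, *dissipates at the rate* $w\ge0$ if there is $\rho\in\mathcal K$ such that
$$V(x_b)+\int_a^b w\,d\sigma\le V(x_a)+E(a,b)\tag{9}$$
for every solution and all $0\le a\le b$ in $S_x$.

## 3 Main Results

**Theorem 7.** *Statements I–VIII are not equivalent under the hypotheses of* [1]. *Each of the implications*
$$\mathrm{II\Rightarrow III},\quad\mathrm{III\Rightarrow IV},\quad\mathrm{IV\Rightarrow V},\quad\mathrm{VI\Rightarrow I},\quad\mathrm{VI\Rightarrow VII},\quad\mathrm{VII\Rightarrow VIII},\quad\mathrm{VIII\Rightarrow I}$$
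*asserted in the proof of* [1, Theorem 12] *is false. So are* III ⇒ I *and* III ⇒ II.

*Proof.* The examples are in Section 4. Example 1 satisfies III but none of I, II and IV. Example 2 refutes II ⇒ III and VII ⇒ VIII. Example 3 refutes VIII ⇒ I, and Example 4 refutes IV ⇒ V. Example 5 refutes VI ⇒ I and VI ⇒ VII. ∎

The other two implications in that proof, I ⇒ II and V ⇒ VI, are correct.

**Theorem 8.** *Under Assumptions 1 and 2, the following statements are equivalent. Here $c:[0,\infty)\to(0,\infty)$ denotes some continuous function.*

- **I′.** *Some $V$ dissipates at the rate $c(\|x_\sigma\|)\,V(x_\sigma)$.*
- **II′.** *Some $V$ dissipates at the rate $c(\|x_\sigma\|)\,\alpha_3(|x(\sigma)|_{\mathcal W})$, with $\alpha_3\in\mathcal K_\infty$.*
- **III′.** *The iISS estimate (6) holds.*
- **IV′.** *The estimates (7) and (8) hold.*
- **VII′.** *For some continuous $\psi\ge0$, some $V$ dissipates at the rate equal to $\psi(x_\sigma)$ on flows and to $0$ on gaps. Moreover, every complete zero-input solution with $\psi(x_\sigma)=0$ almost everywhere on its flows converges.*
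- **VIII′.** *Some $V$ dissipates at the rate $0$, the system is 0-input pre-stable, and every complete zero-input solution converges.*

*The equivalence* I′ ⇔ III′ *holds for every nonempty closed $\mathcal W$, without either assumption.*

*Proof.* Section 3.1 proves VII′ ⇒ III′ and I′ ⇒ III′, and Section 3.2 proves III′ ⇒ I′. Only the first of these uses the assumptions. It remains to prove the chains I′ ⇒ II′ ⇒ VII′ and III′ ⇒ IV′ ⇒ VIII′ ⇒ VII′.

For I′ ⇒ II′, take $\alpha_3=\alpha_1$.

For II′ ⇒ VII′, take $\psi(\varphi)=c(\|\varphi\|)\alpha_3(|\varphi(0)|_{\mathcal W})$. Let $x$ be a complete zero-input solution on whose flows $\psi$ vanishes almost everywhere. Then $x\in\mathcal W$ on every flow interval of positive length, and every other time $\tau\ge0$ in $S_x$ is a jump time. By (3) and (9), $\|x_\sigma\|$ is bounded, so $c(\|x_\sigma\|)$ is bounded away from zero. Hence (9) makes $\alpha_3(|x(s)|_{\mathcal W})$ summable over the jump times $s$, and $x$ converges.

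The implication III′ ⇒ IV′ is immediate.

For IV′ ⇒ VIII′, setting $u=0$ in (7) and (8) gives pre-stability and convergence. We use the available storage of Willems [14], as in [6] and [9, Lemma 12]:
$$V(\varphi):=\sup\{\kappa(|x(\tau)|_{\mathcal W})-E(0,\tau)\},$$
where the supremum runs over all solutions with $x_0=\varphi^\circ$ and all $0\le\tau\in S_x$. The choice $\tau=0$ gives the lower bound in (3), and (7) gives the upper bound. Appending an arbitrary solution from $x_b$ to the part of $x$ on $[a,b]$ gives $V(x_a)\ge V(x_b)-E(a,b)$.

For VIII′ ⇒ VII′, take $\psi=0$. ∎

**Remark 3.1.** Define V′ and VI′ from V and VI by using (6) and (8). Then III′ ⇒ V′ ⇒ VI′, and VI′ together with (7) gives IV′. So, under Assumptions 1 and 2, all eight primed statements are equivalent for systems that satisfy (7). Without (7), V′ and VI′ are strictly weaker than the other six, by Example 5.

The theorem also shows exactly what the Lyapunov criterion II lacks.

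**Corollary 9.** *Let Assumptions 1 and 2 and statement II hold. Then (6) holds if and only if every complete zero-input solution that flows only inside $\mathcal W$ converges. In particular, (6) holds if consecutive jumps are always separated by a flow of positive length.*

*Proof.* Necessity is clear. For sufficiency, integrating (4) gives VII′ with $\psi(\varphi)=\alpha_3(|\varphi(0)|_{\mathcal W})$. In the particular case, a complete solution that flows only inside $\mathcal W$ lies in $\mathcal W$ for all $\tau>0$. ∎

### 3.1 Proof of VII′ ⇒ III′ and I′ ⇒ III′

A long solution of bounded energy contains a long piece of small energy. This observation is used in [11, proof of Theorem 3.1]. We take a limit of such pieces, following the compactness arguments of [2, 3, 12].

Let $\mu(s)$ be the supremum of $|v|$ over $v\in\mathcal F(\varphi,u)$ with $(\varphi,u)\in\mathcal C$, $\|\varphi\|\le s$ and $|u|\le s$. Here and below, an empty supremum is $0$. Under Assumption 2, $\mu$ is finite and nondecreasing.

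**Lemma 10.** *Let Assumptions 1 and 2 hold, let $\rho\in\mathcal K$ satisfy $\rho\ge\mu$ on $[1,\infty)$, and let $\psi\ge0$ be continuous. Let $(x^i,u^i)$ be solutions whose domains $S_i$ end at $T_i\to\infty$. Suppose that $0<\varepsilon\le\|x^i_\sigma\|\le R$ for all $0\le\sigma\in S_i$, and that*
$$e_i:=E^i(0,T_i)+\int_{S_i\cap[0,T_i]}\psi(x^i_\sigma)\,d\sigma\to0.$$
*Then there is a complete zero-input solution $y$ that does not converge and has $\psi(y_\sigma)=0$ almost everywhere on its flows.*

*Proof.* **The limit.** We may assume $R\ge1$. Distinguishing $|u^i|\le R$ from $|u^i|>R$ gives
$$|\dot x^i|\le\mu(R)+\rho(|u^i|).$$
Let $z^i$ be $x^i$ on $[0,T_i]$, interpolated linearly across the gaps. Since $\mathcal W$ is compact, the $z^i$ are uniformly bounded, and
$$|z^i(b)-z^i(a)|\le M|b-a|+e_i$$
for a constant $M$. By the Arzelà–Ascoli theorem, convergence in $L^1$ and a diagonal argument, we may pass to a subsequence such that:

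- $z^i$ converges locally uniformly to a Lipschitz function $z$;
- for each $k$, the $k$-th jump time $s^i_k\ge0$ (or $\infty$ if there is none) converges to some $s_k\in[0,\infty]$;
- $\rho(|u^i(\sigma)|)+\mathbf 1_{S_i}(\sigma)\psi(x^i_\sigma)\to0$ for almost every $\sigma\ge0$.

Since $s_{k+1}\ge s_k+1$, the set $S:=[0,\infty)\setminus\bigcup_k(s_k,s_k+1)$ is an unbounded hybrid time domain. Put $y:=z|_S$.

The points of $S$ are exactly the limits of nonnegative points $\sigma_i\in S_i$. If $\sigma_i\to\sigma$, then $x^i(\sigma_i)\to y(\sigma)$, and the number of gaps in $[0,\sigma_i]$ is eventually that of $S$ in $[0,\sigma]$. Suppose also that $\sigma>h$ and that, along a subsequence, the left ends $\ell^i(\sigma_i)$ tend to $l$. Then $l\in S\cap[\sigma-h,\sigma-\Delta]$, and along that subsequence
$$x^i_{\sigma_i}\to\varphi\in\mathcal M^\Delta,\qquad\varphi^\circ=y_\sigma,\tag{10}$$
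where $\varphi$ is the shifted restriction of $y$ to $[l,\sigma]$. If neither $\sigma$ nor $\sigma-\Delta$ is an endpoint of a gap of $S$, then $\sigma\in S_i$ eventually and $\ell^i(\sigma)\to\ell(\sigma)$. In that case $x^i_\sigma\to y_\sigma$.

**Jumps.** Let $h<s_k<\infty$. We have $\rho(|u^i(s^i_k)|)\le e_i$, so $u^i(s^i_k)\to0$. Apply (10) with $\sigma_i=s^i_k$. Assumption 1 gives $(\varphi,0)\in\mathcal D$ and $y(s_k+1)\in\mathcal G(\varphi,0)$. By Assumption 2(3), we may replace $\varphi$ by $y_{s_k}$.

**Flows.** For almost every $\sigma>h$ in $S$, the pairs $(x^i_\sigma,u^i(\sigma))$ eventually lie in $\mathcal C$ and tend to $(y_\sigma,0)$. Hence $(y_\sigma,0)\in\mathcal C$, and $\psi(y_\sigma)=0$ by continuity. Moreover, the sequence $\dot x^i(\sigma)$ is bounded, and its cluster points lie in $\mathcal F(y_\sigma,0)$.

Let $p\in\mathbb Q^n$, and let $[a,b]$ lie in the interior of $S$, with $a>h$. The functions $\langle p,\dot x^i\rangle-|p|\rho(|u^i|)$ are bounded above by $|p|\mu(R)$. Fatou's lemma therefore gives
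$$\langle p,y(b)-y(a)\rangle\le\int_a^b\limsup_i\,\langle p,\dot x^i(\sigma)\rangle\,d\sigma.$$
Differentiating, we obtain, for almost every $\sigma>h$ in $S$ and all $p\in\mathbb Q^n$,
$$\langle p,\dot y(\sigma)\rangle\le\max_{v\in\mathcal F(y_\sigma,0)}\langle p,v\rangle.$$
The set $\mathcal F(y_\sigma,0)$ is compact and convex, so it contains $\dot y(\sigma)$. Moving the time origin to a point of $S\cap(h,\infty)$ thus makes $y$ a complete zero-input solution.

**No convergence.** Let $T>h$. For large $i$, the set $S_i$ meets $[T,T+1]$. The lower bound on the histories gives a point of $S_i\cap[T-h,T+1]$ at which $|x^i|_{\mathcal W}\ge\varepsilon$. In the limit, $|y|_{\mathcal W}\ge\varepsilon$ at some point of $S\cap[T-h,T+1]$. Since $T$ is arbitrary, $y$ does not converge. ∎

Now let $V$ and $w$ be given by I′ or VII′. In the second case, enlarge $\rho$ so that $\rho\ge\mu$ on $[1,\infty)$, which preserves (9). Define
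$$B(r,T):=\sup\big(\alpha_1(|x(\tau)|_{\mathcal W})-2E(0,\tau)\big)_+,$$
where the supremum runs over all solutions with $\|x_0\|\le r$ and all $T_+\le\tau\in S_x$. Then $B$ is nondecreasing in $r$, nonincreasing in $T$, and at most $\alpha_2(r)$.

We claim that $B(r,T)\to0$ as $T\to\infty$. Otherwise there are $\delta>0$, solutions with $\|x^i_0\|\le r$, and times $\tau_i\to\infty$ such that
$$V(x^i_{\tau_i})\ge\delta+2E^i(0,\tau_i).$$
Apply (9) on $[0,\tau_i]$, and then on $[\sigma,\tau_i]$ and $[0,\sigma]$ for $\sigma\in S_{x^i}\cap[0,\tau_i]$. This gives
$$E^i(0,\tau_i)+\int_0^{\tau_i}w\,d\sigma\le\alpha_2(r),\qquad\delta\le V(x^i_\sigma)\le2\alpha_2(r).\tag{11}$$
By (3),
$$\alpha_2^{-1}(\delta)\le\|x^i_\sigma\|\le R:=\max\{r,\alpha_1^{-1}(2\alpha_2(r))\}.$$

Under I′, we get $w\ge\delta\min_{[0,R]}c>0$ on $[0,\tau_i]$. This contradicts (11) for large $i$.

Under VII′, divide $[0,\tau_i]$ into $N_i=\lfloor\sqrt{\tau_i}\rfloor$ equal intervals. On one of them, the energy plus the integral of $w$ is at most $\alpha_2(r)/N_i$. Shorten that interval by at most $1$ at each end so that its endpoints lie in $S_{x^i}$, and shift it to start at $0$. These pieces satisfy the hypotheses of Lemma 10, whose conclusion contradicts VII′.

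This proves the claim. The function
$$\beta(r,T):=re^{-T}+\int_1^2\!\!\int_{T-1}^TB(\lambda r,\sigma)\,d\sigma\,d\lambda$$
is therefore of class $\mathcal{KL}$ and dominates $B$. Hence (6) holds with $\kappa=\alpha_1$ and gain $2\rho$. ∎

### 3.2 Proof of III′ ⇒ I′

We combine an exponentially weighted supremum, as in [15], with the idea from [6] of adding a strictly decaying functional to a proper storage functional. We use Sontag's lemma [5, Proposition 7]: *for every $\beta\in\mathcal{KL}$ there are $q,\theta\in\mathcal K_\infty$ such that $q(\beta(r,\tau))\le\theta(r)e^{-\tau}$ for all $r,\tau\ge0$.*

Apply (6) at the nonnegative times in the window of $x_\tau$. Negative times occur in that window only if $\tau<h$, and there $|x|_{\mathcal W}\le\|x_0\|$. After replacing $\beta(r,\tau)$ by $\beta(r,(\tau-h)_+)+\kappa(r)e^{h-\tau}$, we therefore have
$$m(\tau):=\kappa(\|x_\tau\|)-E(0,\tau)\le\beta(\|x_0\|,\tau).\tag{12}$$
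Take $q,\theta$ for this $\beta$, and let $g(s):=\int_0^{s_+}q$. This function is convex, and $g(s)\le s_+q(s_+)$. Define
$$P(\varphi):=\sup m(\tau),\qquad Y(\varphi):=\sup e^\tau g(m(\tau)),$$
where both suprema run over all solutions with $x_0=\varphi^\circ$ and all $0\le\tau\in S_x$. With $r=\|\varphi^\circ\|$, the choice $\tau=0$ and (12) give
$$\kappa(r)\le P(\varphi)\le\beta(r,0),\qquad g(\kappa(r))\le Y(\varphi)\le\beta(r,0)\theta(r).\tag{13}$$

Fix a solution $x$ and times $0\le a\le b$ in $S_x$, and write $E=E(a,b)$. Take any solution from $x_b$, with value $m$ in (12) at time $\tau$. Appending it to the part of $x$ on $[a,b]$ gives a solution from $x_a$ with value $m-E$ at time $\tau+b-a$. Convexity gives $g(m)\le g(m-E)+q(m_+)E$, and (12) gives $e^\tau q(m_+)\le\theta(\|x_b\|)$. Taking suprema,
$$P(x_b)\le P(x_a)+E,\qquad Y(x_b)\le e^{a-b}Y(x_a)+\theta(\|x_b\|)E.\tag{14}$$

Truncation removes the factor $\theta(\|x_b\|)$. For each integer $k\ge1$, let $Y_k:=\min\{Y,k\}$. If $Y(x_a)\ge k$, then $Y_k(x_b)\le Y_k(x_a)$. If $Y(x_a)<k$, then
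$$Y_k(x_b)\le e^{a-b}Y_k(x_a)+L_kE\tag{15}$$
for some $L_k\ge k$ depending only on $k$. Indeed, (15) is trivial when $E\ge1$. When $E<1$, (13) bounds $\|x_a\|$ in terms of $k$. Then (12) bounds $\|x_b\|$, and (14) gives (15).

Set $\lambda_k:=2^{-k}/L_k$ and
$$V:=(P-1)_++\sum_{k\ge1}\lambda_kY_k,\qquad\Lambda:=Y\sum_{k>Y}\lambda_k.$$
By (13), $V$ satisfies (3) with the $\mathcal K_\infty$ functions
$$\alpha_1(r)=(\kappa(r)-1)_++\sum_k\lambda_k\min\{g(\kappa(r)),k\},\qquad\alpha_2(r)=\beta(r,0)(1+\theta(r)).$$
Adding the inequalities for $P$ and the $Y_k$ gives
$$V(x_b)+(1-e^{a-b})\Lambda(x_a)\le V(x_a)+2E.$$

On each set $\{\|\varphi\|\le R\}$, the functional $V$ is at most a constant times $\Lambda$. To see this, note that $Y$ is bounded there, so $\sum_{k>Y}\lambda_k$ is bounded away from zero. Where $P\le1$, we have $V\le Y$. Where $P>1$, (13) keeps $Y$ away from zero, while $V$ is bounded. Hence $\Lambda(\varphi)\ge2c(\|\varphi\|)V(\varphi)$ for some continuous $c>0$. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
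$$V(x_b)+(b-a)\,c(\|x_a\|)V(x_a)\le V(x_a)+2E(a,b)\qquad\text{if }b-a\le1.\tag{16}$$

Across a gap, (16) is exactly (9) with the rate in I′ and gain $2\rho$. On a compact flow interval, $V(x_\sigma)-2E(0,\sigma)$ is nonincreasing, and $\|x_\sigma\|$ is bounded with finitely many discontinuities. So $c(\|x_\sigma\|)V(x_\sigma)$ is Riemann integrable there. Summing (16) over partitions with mesh tending to zero gives (9) on that interval. Adding over flow intervals and gaps proves I′. ∎

## 4 Examples

In all examples $\mathcal U=\mathbb R$. Unless stated otherwise, $\mathcal W=\{0\}$, $\Delta$ is arbitrary, and the data depend only on the current state and input. A *pure flow* has $\mathcal C=\mathcal M^\Delta\times\mathcal U$ and $\mathcal D=\emptyset$.

The maps are single-valued, continuous and affine in $u$. The sets $\mathcal C,\mathcal D$ are closed and cover the whole space. The descriptions below show that maximal solutions with bounded inputs are complete. Thus the hypotheses of [1] hold. Assumption 2 also holds, except for compactness of $\mathcal W$ in Example 4.

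**Example 1 (iISS without ISS).** This is a variant of a standard example [6]. Consider the pure flow
$$\dot x=-\tanh x+u.$$
Let $\xi$ be the zero-input solution with $\xi(0)=x(0)$, so that $\sinh\xi(t)=e^{-t}\sinh x(0)$. Since $\tanh$ is increasing, $\frac d{dt}|x-\xi|\le|u|$ almost everywhere. Hence III holds with
$$\beta(r,t,j)=2\operatorname{arsinh}(e^{-t-j}\sinh r),\qquad\rho(s)=2s.$$
For $u\equiv2$ we have $\dot x\ge1$. This solution is unbounded, so IV, V and VI fail. Along it, an iISS-LKF would satisfy $D^+V\le-\alpha_3(|x(t)|)+\rho(2)\to-\infty$, contradicting $V\ge0$. So I and II fail as well.

**Example 2 (no decay at jumps).** Let $\dot x=-x$ and $x^+=x$, with both always allowed. The functional $V=\varphi(0)^2$ gives I, II and VII, with $\psi=V$. The solutions that only jump are complete and constant. So III and VIII fail.

**Example 3 (local attractivity).** Consider the pure flow $\dot x=-x(x-1)^2$, which appears with an input in [9]. The origin is locally asymptotically stable, and $V=\varphi(0)^2$ is nonincreasing. So VIII holds. Along the constant solution $x\equiv1$, statement I would give $V(x_t)\le V(x_0)-v\alpha_1(1)t$, which is impossible. The same solution violates III.

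**Example 4 (noncompact target).** Let $\mathcal W=\{0\}\times\mathbb R$, and consider the pure flow
$$\dot y=-\frac y{1+z^2},\qquad\dot z=0.$$
Every solution is bounded, and its distance $|y|$ to $\mathcal W$ decreases to zero. So IV and IV′ hold. For any fixed $y(0)\ne0$, the time needed to halve $|y|$ is $(1+z^2)\ln2$, which is unbounded in $z$. So III, V and III′ fail.

**Example 5 (unbounded overshoot from memory).** As in [13], we let the initial history act as an input. Take $\Delta=1$ and $x=(y,z)$. The jump $x^+=0$ is always allowed. The flow
$$\dot y=y^2,\qquad\dot z=0$$
is allowed when the history $\varphi=(\varphi_y,\varphi_z)$ has no gap in $[-1,0]$ and
$$\varphi_y(0)\ge2,\qquad\varphi_z(-1)=\sin\varphi_y(0).$$

During a flow, $z(t-1)=\sin y(t)$, and $y$ would blow up at $t^*=1/y(0)\le1/2$. As $t\uparrow t^*$, the left side of this identity has a limit and the right side does not. So every flow stops strictly before $t^*$. Every maximal solution is therefore bounded, jumps to $0$, and then stays there by jumping forever. If $\|x_0\|\le1$, no flow is possible, and (2) holds with $\beta=re^{-t-j}$. Thus V, VI, V′ and VI′ hold.

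For $0<T<1/2$, take the initial history without jumps
$$\varphi_y(s)=2,\qquad\varphi_z(s)=\sin\frac2{1-2\min\{s+1,T\}},\qquad-1\le s\le0.$$
Its norm is less than $3$. A zero-input solution from it flows until $y(T)=2/(1-2T)$, which is arbitrarily large. Each of I–IV, VII and VIII, primed or not, bounds zero-input solutions in terms of $\|x_0\|$. So all of them fail.

**Example 6 (no smooth functional).** Let $x=(y,z)$. The jump $x^+=0$ is always allowed. The flow
$$\dot y=e^{-y},\qquad\dot z=u-e^{-2y}$$
is allowed when
$$y\ge1,\qquad|z|\le e^{-y},\qquad z\,(u-e^{-2y})\ge0.$$
After a jump, the state remains at $0$.

Consider a flow on $[0,t]$ with $t>0$. Put $r=\|x_0\|\ge1$ and $J=\int_0^t\sqrt{|u|}$. Since $z\dot z\ge0$, the function $|z|$ is nondecreasing, so $\int_0^t|\dot z|\le|z(t)|\le e^{-y(t)}$. Also $t=e^{y(t)}-e^{y(0)}\le e^{y(t)}$. The Cauchy–Schwarz inequality gives $\int_0^t\sqrt{|\dot z|}\le1$. From $\dot y^2=u-\dot z$ we get $\dot y\le\sqrt{|u|}+\sqrt{|\dot z|}$. Hence
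$$|x(t)|\le y(t)+1\le3r+J.$$
If $J\ge r$, then $|x(t)|\le4J$. Otherwise $|x(t)|\le4r$ and $t\le e^{4r}$. So III and III′ hold, with
$$\beta=4r\exp(e^{4r}-t-j),\qquad\rho(s)=4\sqrt s.$$

Suppose that a smooth $V$ satisfies (3) and $D^+V\le\hat\rho(|u|)$ on $\mathcal C$, for some $\hat\rho\in\mathcal K$. Consider the unbounded solution
$$y(t)=\ln(e+t),\qquad z(t)=0,\qquad u(t)=(e+t)^{-2}\in(0,1).$$
From each of its histories, the constant inputs $0$ and $1$ both generate flows of positive length. The derivatives of $V$ in these two directions are at most $0$ and $\hat\rho(1)$, respectively. The derivative is affine in the velocity, and the velocity is affine in $u$. Along the unbounded solution, the derivative of $V$ is therefore at most $\hat\rho(1)(e+t)^{-2}$. This is integrable, so $V$ stays bounded, contradicting (3). Hence the functionals in Theorem 8 cannot be required to be smooth.

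**Remark 4.1.** Example 6 has no delay. It satisfies the hypotheses of Theorem 9 in the arXiv version of [8], so it also contradicts the smooth converse (i) ⇒ (ii) as stated there. No result of [8] is used above.

## 5 Conclusion

The eight-way equivalence of [1] is false, already for scalar systems without delays or jumps. For compact target sets and under Assumptions 1 and 2, corrected forms of six of its statements are equivalent, by one compactness lemma and one explicit functional. That functional need not be smooth, and a smooth one need not exist. The two remaining statements join the equivalence when the global stability estimate (7) is added. We have not determined which further hypotheses guarantee a smooth functional.

## References

[1] W. Wang, N. Li, and W. Ren, "A characterization of integral input-to-state stability for hybrid systems with memory," arXiv:2604.21542, 2026.

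[2] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[3] J. Liu and A. R. Teel, "Hybrid systems with memory: Existence and well-posedness of generalized solutions," arXiv:1507.06210, 2015.

[4] J. Liu and A. R. Teel, "Lyapunov-based sufficient conditions for stability of hybrid systems with memory," arXiv:1507.05648, 2015.

[5] E. D. Sontag, "Comments on integral variants of ISS," *Systems & Control Letters*, vol. 34, pp. 93–100, 1998.

[6] D. Angeli, E. D. Sontag, and Y. Wang, "A characterization of integral input-to-state stability," *IEEE Transactions on Automatic Control*, vol. 45, pp. 1082–1097, 2000.

[7] C. Cai and A. R. Teel, "Characterizations of input-to-state stability for hybrid systems," *Systems & Control Letters*, vol. 58, pp. 47–53, 2009.

[8] N. Noroozi, A. Khayatian, and R. Geiselhart, "A characterization of integral input-to-state stability for hybrid systems," arXiv:1606.07508, 2016.

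[9] S. Liu and A. Russo, "Further characterizations of integral input-to-state stability for hybrid systems," arXiv:2212.07011, 2022.

[10] A. Chaillet, G. Göksu, and P. Pepe, "Lyapunov–Krasovskii characterizations of integral input-to-state stability of delay systems with nonstrict dissipation rates," *IEEE Transactions on Automatic Control*, vol. 67, pp. 3259–3272, 2022.

[11] J. L. Mancilla-Aguilar, J. E. Rojas-Ruiz, and H. Haimovich, "Characterization of integral input-to-state stability for nonlinear time-varying systems of infinite dimension," arXiv:2205.15993, 2022.

[12] I. Karafyllis, P. Pepe, A. Chaillet, and Y. Wang, "Is global asymptotic stability necessarily uniform for time-delay systems?" arXiv:2202.11298, 2022.

[13] J. L. Mancilla-Aguilar and H. Haimovich, "Forward completeness does not imply bounded reachability sets and global asymptotic stability is not necessarily uniform for time-delay systems," arXiv:2308.07130, 2023.

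[14] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Archive for Rational Mechanics and Analysis*, vol. 45, pp. 321–351, 1972.

[15] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 5, pp. 313–367, 2000.
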